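\documentclass[a4paper,11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\def\bR{\mathbb{R}}
\def\cP{\mathcal{P}}
\def\cE{\mathcal{E}}
\def\bm{\mathbf{m}}
\def\be{\begin{equation}}
\def\ee{\end{equation}}
\def\TAP{F_N^{\mathrm{TAP}}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{On Plefka's Conjecture for the Sherrington-Kirkpatrick Spin Glass in an External Field}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the Ising Sherrington-Kirkpatrick model at inverse temperature $\beta$ in a uniform external field $h$. Plefka's conjecture states that its limiting free energy is the maximum of the Thouless-Anderson-Palmer (TAP) functional over all magnetizations with
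\be\label{eq:plefka} \frac{\beta^2}{N}\sum_{i=1}^N(1-m_i^2)^2\leq 1. \ee
A result of Brennecke and Schertzer on Bolthausen's toy model shows that \eqref{eq:plefka} does not justify the annealed computation behind the TAP functional at a given magnetization. We prove that the conjecture is nevertheless true, for every $\beta>0$ and every $h\in\bR$. This includes the whole spin glass phase in a field. The proof uses the Parisi formula, results of Chen and Panchenko, and a recent preprint of Lopatto on the support of the Parisi measure. Its main new ingredient is an explicit linear bound on the distribution of the cavity field.
\end{abstract}

\section{Introduction and Main Result}
For $\beta>0$ and $h\in\bR$, the Sherrington-Kirkpatrick (SK) model \cite{SK} has Hamiltonian and limiting free energy
\[ H_N(\sigma):=\frac{\beta}{\sqrt2}\sum_{1\le i,j\le N}g_{ij}\sigma_i\sigma_j+h\sum_{i=1}^N\sigma_i,\qquad F(\beta,h):=\lim_{N\to\infty}\frac1N\log\sum_{\sigma\in\{-1,1\}^N}e^{H_N(\sigma)}, \]
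where the $g_{ij}$ are independent centered Gaussians of variance $1/N$. Thouless, Anderson and Palmer \cite{TAP} proposed to compute $F$ from the functional
\[ \TAP(\bm):=\frac1NH_N(\bm)+\frac1N\sum_{i=1}^NI(m_i)+\frac{\beta^2}4\Big(1-\frac1N\sum_{i=1}^Nm_i^2\Big)^2,\qquad \bm\in[-1,1]^N, \]
with $I(m):=-\frac{1+m}2\log\frac{1+m}2-\frac{1-m}2\log\frac{1-m}2$. The magnetizations have to be restricted, because $\TAP(0)=\log2+\beta^2/4$ exceeds $F$ for large $\beta$. Plefka \cite{Ple} obtained \eqref{eq:plefka} as a convergence criterion for the expansion that leads to $\TAP$. The prediction that $F$ is the limit of the maximum of $\TAP$ under this constraint is known as Plefka's conjecture, see \cite[Section 1.1]{CP} and \cite{CPS}.

For spherical spins, the analogous statement was proved by Belius and Kistler \cite{BK}; see \cite{BBF} for general interaction matrices. For Ising spins, Chen and Panchenko \cite{CP} showed that $F$ is the maximum of $\TAP$ over those $\bm$ whose self-overlap is asymptotically at least the largest point in the support of the Parisi measure. Chen, Panchenko and Subag \cite{CPS} computed a generalized TAP correction that is valid at every $\bm$. They characterized the set where it equals the classical one and obtained $F$ as a maximum over that set. They found that \eqref{eq:plefka} is necessary for the two corrections to agree, and they left the conjecture open.

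The obstacle is that \eqref{eq:plefka} is only a local stability condition. The last term in $\TAP$ is the annealed free energy of the fluctuations $\sigma-\bm$. For $\bm=(m,\dots,m)$, these fluctuations are described by Bolthausen's toy model \cite{Bolt}, and \eqref{eq:plefka} becomes its de Almeida-Thouless \cite{AT} condition $\beta^2(1-m^2)^2\le1$. Brennecke and Schertzer \cite{BS} proved that, for $|m|$ close to one, the quenched free energy of this model is strictly below the annealed one for some $\beta$ that satisfy the condition. For the SK model itself, Lopatto \cite{Lop1} has since shown that the de Almeida-Thouless condition does characterize replica symmetry. His theorem concerns one particular law of the magnetizations, while Plefka's maximum runs over all laws, including those from \cite{BS}.

The question is therefore whether the magnetizations at which the TAP correction is too large can win the maximization. We show that they never do.

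\begin{theorem}\label{thm:main}
For every $\beta>0$ and every $h\in\bR$, almost surely
\[ F(\beta,h)=\lim_{N\to\infty}\max\Big\{\TAP(\bm):\ \bm\in[-1,1]^N,\ \frac{\beta^2}N\sum_{i=1}^N(1-m_i^2)^2\le1\Big\}. \]
\end{theorem}

\section{Proof of Theorem \ref{thm:main}}
We fix the value of $L=\beta^2N^{-1}\sum_i(1-m_i^2)$ and use Guerra's bound, with a Lagrange multiplier for \eqref{eq:plefka}. For $L\le5/2$, we show that a suitable version of this bound is nonincreasing in $L$. For $L>5/2$, condition \eqref{eq:plefka} forces $1-m_i^2$ to be spread over many sites. This costs too much energy, because few sites have a small cavity field. Both cases require evaluating a few elementary expressions, and we list the values. The proof relies on the Parisi formula and is not an independent derivation of it.

Both sides in Theorem \ref{thm:main} are even and $1$-Lipschitz in $h$. We therefore fix $h>0$ and write $F(\beta)=F(\beta,h)$. Throughout, $Z$ is a standard Gaussian. For a scalar $m\in(-1,1)$, we abbreviate $v:=1-m^2$ and $y:=\artanh m$.

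\subsection{Reduction to a one-dimensional problem}
Given $\tau\ge0$, a nondecreasing $\gamma:[0,\tau)\to[0,1]$ and a Lipschitz function $\phi$, let $\Phi^\phi$ solve
\[ \partial_t\Phi+\tfrac12\big(\Phi_{xx}+\gamma(t)\Phi_x^2\big)=0,\qquad\Phi(\tau,\cdot)=\phi. \]
For $a,b\in\bR$, $L\in[0,\beta^2]$ and $\tau=\beta^2-L$, set
\begin{align*}
\phi_{b,a}(x)&:=\max_{|m|\le1}\Big\{xm+I(m)+\frac b2v-\frac a4v^2\Big\},\\
\cP_\gamma(L,b,a)&:=\Phi^{\phi_{b,a}}(0,h)-\frac1{2\beta^2}\int_0^\tau t\gamma(t)\,dt+\frac{L^2-2bL+a}{4\beta^2}.
\end{align*}
Note that $\phi_{0,0}=\log2\cosh$.

If $\phi$ is even, convex and smooth with bounded derivatives, so is $\Phi(t,\cdot)$, and we let $X$ solve $dX_t=\gamma(t)\Phi_x(t,X_t)dt+dW_t$, $X_0=h$. For a step function $\gamma$, the transition kernel of $X$ across a step $[t,t')$ is the heat kernel multiplied by $e^{\gamma(t)(\Phi(t',x')-\Phi(t,x))}$. Jensen's inequality at each step, followed by $L^1$ approximation of $\gamma$, gives
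\be\label{eq:pert} E\,g(X_\tau)\le\Phi^{\phi+g}(0,h)-\Phi^\phi(0,h)\le\theta^{-1}\log E\,e^{\theta g(X_\tau)} \ee
for bounded Lipschitz $g$ and every $\theta>0$ with $\gamma\le\theta$. In particular, the difference equals $Eg(X_\tau)+O(\|g\|_\infty^2)$.

We use the following results.
\begin{enumerate}
\item[(R1)] The Parisi formula \cite{Gue,Tal} has a unique minimizer $\zeta_\beta$ \cite{AC}. Put $\gamma_\beta(t):=\zeta_\beta([0,t/\beta^2])$, $\tau_*(\beta):=\beta^2\max\operatorname{supp}\zeta_\beta$ and $L_*:=\beta^2-\tau_*$. Solving the PDE explicitly on $[\tau_*,\beta^2]$, where $\gamma_\beta=1$, the formula reads
\be\label{eq:parisi} F(\beta)=\cP_{\gamma_\beta}(L,0,0)\qquad\text{for all }0\le L\le L_*. \ee
If $t/\beta^2\in\operatorname{supp}\zeta_\beta$, then (see e.g.\ \cite[Lemma 2.2]{Lop2})
\be\label{eq:stat} \beta^2E\,\Phi_x(t,X_t)^2=t,\qquad\beta^2E\,\Phi_{xx}(t,X_t)^2\le1. \ee
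Moreover, $F$ is convex and $F'(\beta)=\beta^{-3}\int_0^{\beta^2}t\gamma_\beta(t)\,dt$, see \cite{Pan}.
\item[(R2)] \cite[Theorem 1.1]{Lop2}: For $h>0$, the support of $\zeta_\beta$ is a point or an interval in $(0,1)$, and its largest point has mass greater than $3/8$. Thus $\gamma_\beta\le5/8$ on $[0,\tau_*)$.
\item[(R3)] \cite[Theorems 1 and 5]{CP}: Let $L(\bm):=\beta^2N^{-1}\sum_i(1-m_i^2)$ and let $P(\bm)$ be the left side of \eqref{eq:plefka}. For all $\gamma,L,b,a$ as above,
\begin{align}
\lim_{\epsilon\downarrow0}\lim_{N\to\infty}\max_{|L(\bm)-L_*|\le\epsilon}\TAP(\bm)&=F(\beta),\label{eq:CP1}\\
\lim_{\epsilon\downarrow0}\limsup_{N\to\infty}\max_{|L(\bm)-L|\le\epsilon}\Big(\TAP(\bm)+\frac{a(1-P(\bm))}{4\beta^2}\Big)&\le\cP_\gamma(L,b,a).\label{eq:CP2}
\end{align}
These limits are stated in expectation in \cite{CP}. They hold almost surely by Gaussian concentration.
\end{enumerate}

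Most of the work goes into the following statement.
\begin{proposition}\label{prop}
For every $L\in[0,\min(\beta,\beta^2)]$ there are $\gamma$ and $a,b\ge0$ such that $\cP_\gamma(L,b,a)\le F(\beta)$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Cauchy-Schwarz, $P(\bm)\le1$ implies $L(\bm)\le\min(\beta,\beta^2)$. Proposition \ref{prop}, \eqref{eq:CP2} and a finite covering of this range show that the upper limit of the constrained maximum is at most $F(\beta)$.

For the converse, note that $\phi_{0,-\lambda}=\phi_{0,0}+\frac\lambda4\sech^4+O(\lambda^2)$ uniformly as $\lambda\downarrow0$. By \eqref{eq:pert}--\eqref{eq:stat}, we get $\cP_{\gamma_\beta}(L_*,0,-\lambda)\le F(\beta)+C\lambda^2$. Let $\bm$ maximize $\TAP$ on $\{|L(\bm)-L_*|\le\epsilon\}$. Then $\TAP(\bm)\ge F(\beta)-o(1)$ by \eqref{eq:CP1}. If $\epsilon$ is small enough, \eqref{eq:CP2} with $a=-\lambda$ therefore gives $P(\bm)\le1+C'\lambda$ for large $N$.

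Now put $m_i':=(1-u)m_i+u\operatorname{sgn}(m_i)$ for $u\in(0,1)$, with $\operatorname{sgn}0:=1$. Then $1-m_i'^2\le(1-u^2)(1-m_i^2)$, so $P(\bm')\le1$ if $\lambda$ is small in terms of $u$. The operator norm of $(g_{ij})$ is almost surely bounded in $N$, so $\TAP(\bm')-\TAP(\bm)\to0$ as $u\to0$, uniformly in $N$. This gives the lower bound.
\end{proof}

For $L\le L_*$, Proposition \ref{prop} is \eqref{eq:parisi}. We treat the remaining values in two ranges.

\subsection{The range $L\le5/2$}
The density of $|h+\sqrt\tau Z|$ has logarithmic derivative $k(x):=\frac h\tau\tanh\frac{hx}\tau-\frac x\tau$. For $\epsilon\ge0$,
\be\label{eq:k} h^2\le\tau+\epsilon^2\tau^2\quad\Longrightarrow\quad k(x)\le\epsilon\tanh(\epsilon x)\ \text{ for }x\ge0, \ee
because $k(0)=0$ and $k'\le\epsilon^2-k_+^2$. Now let $g\ge0$ be bounded, even and nonincreasing in $|x|$. The drift of $X$ points away from zero, so It\^o's formula for the heat extension of $g$ gives $Eg(X_\tau)\le Eg(h+\sqrt\tau Z)$. The right side is nonincreasing in $h$. Integrating \eqref{eq:k} in the case of equality, we obtain
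\be\label{eq:gauss} h^2\ge\tau+\epsilon^2\tau^2\quad\Longrightarrow\quad E\,g(X_\tau)\le\frac{e^{-\epsilon^2\tau/2}}{\sqrt{2\pi e\tau}}\int_\bR g(x)\cosh(\epsilon x)\,dx. \ee

For $\phi=\log\cosh$, the density comparison behind the next lemma appears in \cite[Section 4]{Lop2}. That paper also controls $h$ by comparison with a Gaussian. We need general $\phi$.

\begin{lemma}\label{lem:slope}
Let $\tau>0$, and let $\phi$ be even, convex and smooth with bounded derivatives. If $\gamma\le\theta$ and $f\in C^1_b(\bR)$ is odd and nonnegative on $[0,\infty)$, then
\[ E\big[f'+(\theta\phi'+k)f\big](X_\tau)\ge0. \]
\end{lemma}
\begin{proof}
By approximation, we may assume that $\gamma$ is a step function. The density of $X_\tau$ is then $e^{\gamma(\tau-)\phi(x)}r_\tau(h,x)$, where $r_t(h,\cdot)$ arises from $\delta_h$ by running the heat flow and multiplying by $e^{-(\gamma(t)-\gamma(t-))\Phi(t,\cdot)}$ at each jump. These factors are even and log-concave. Hence $r_t(-h,-x)=r_t(h,x)$, and we claim that
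\[ \partial_x^2\log r_t\le-1/t,\qquad0\le\partial_x\partial_h\log r_t\le1/t. \]
The bounds hold for the heat kernel and survive the multiplications. For a heat step of length $u$, let $\xi$ have density proportional to $r_t(h,\xi)e^{-(x-\xi)^2/2u}$. Then
\[ \partial_x^2\log r_{t+u}=-\frac1u+\frac{\operatorname{Var}\xi}{u^2},\qquad\partial_x\partial_h\log r_{t+u}=\frac1u\operatorname{Cov}\big(\xi,\partial_h\log r_t(h,\xi)\big)\in\Big[0,\frac{\operatorname{Var}\xi}{ut}\Big]. \]
The Brascamp-Lieb inequality \cite{BL} gives $\operatorname{Var}\xi\le ut/(u+t)$, which proves the claim.

Write $\log r_\tau(h,\cdot)=r_e+r_o$ with $r_e$ even and $r_o$ odd. For $x\ge0$, the claim gives $r_e'\le-x/\tau$ and $0\le r_o'\le h/\tau$. So $r_\tau(h,x)+r_\tau(h,-x)=2e^{r_e}\cosh r_o$ has logarithmic derivative at most $k$. The density of $|X_\tau|$ thus has logarithmic derivative at most $\theta\phi'+k$, and we integrate by parts.
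\end{proof}

In the rest of this subsection, $\phi=\phi_{b,a}$ with $b\ge0$ and $0\le a\le3/8$. We regard $m=\phi'(x)$ and $v=1-m^2$ as functions of $x$, evaluated at $X_\tau$ inside expectations. They satisfy
\be\label{eq:profile} x=y+bm-amv,\qquad\phi''=v/D,\qquad D:=1+bv+av(2-3v)\ge5/8. \ee

\begin{lemma}\label{lem:moment}
Let $\ell\in[\frac32,\frac52]$, $\tau\ge\ell(\ell-1)$, $b\le\frac12(\ell-1)^2$ and $\gamma\le\frac58$. If $Ev\ge\ell/(\tau+\ell)$, then $3Ev^3\ge2Ev^2$.
\end{lemma}
\begin{proof}
We first show that $h^2\le\tau+(3\tau/8)^2$. By \eqref{eq:profile}, $x\le y+bm$ for $x\ge0$. Integration by parts and the addition formula for $\sinh$ give
\begin{align*}
\int_\bR v\cosh\tfrac{3x}8\,dx&\le\frac{32}3\int_0^1m\sinh\tfrac{3(y+bm)}8\,dm\\
&\le\frac{32}3\Big(\cosh\tfrac{3b}8\int_0^1m\sinh\tfrac{3y}8\,dm+\sinh\tfrac{3b}8\int_0^1m^2\cosh\tfrac{3y}8\,dm\Big)\\
&=\frac{3\pi/8}{\sin(3\pi/16)}\Big(\cosh\tfrac{3b}8+\tfrac{137}{72}\sinh\tfrac{3b}8\Big)\le2.121+1.73\,b.
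\end{align*}
The last step uses convexity on $0\le b\le9/8$. If the bound on $h$ failed, \eqref{eq:gauss} would give
\[ 1\le(2\pi e)^{-1/2}(2.121+1.73\,b)\,\frac{\tau+\ell}{\ell\sqrt\tau}\,e^{-9\tau/128}. \]
The right side decreases in $\tau$, since $\frac{\tau-\ell}{2\tau(\tau+\ell)}\le\frac{3-2\sqrt2}{2\ell}<\frac9{128}$. With $n:=\ell-1\in[\frac12,\frac32]$, it is therefore at most
\[ (2\pi e)^{-1/2}(2.121+0.865\,n^2)\sqrt{1+1/n}\;e^{-9n(n+1)/128}. \]
This function is log-convex: the quadratic factor is log-convex for $n\le\frac32$, and $n^{-2}-(n+1)^{-2}\ge\frac{64}{225}>\frac9{32}$. Its values at the endpoints are below $0.93$ and $0.98$, a contradiction.

Since $m\ge\tanh\frac x{1+b}\ge\tanh\frac{3x}8$ for $x\ge0$, \eqref{eq:k} now gives $k\le\frac38m$ there. Lemma \ref{lem:slope} yields $E[f'+mf]\ge0$ for $f:=\frac23mv^2D$. With $\chi:=D-1$, we compute from \eqref{eq:profile} that
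\[ v^2(3v-2)-f'-mf=\frac{v^2M}{3D},\qquad M:=v(1+\chi)+2(1-v)\chi(1-\chi)-12av^2(1-v). \]
It remains to check that $M\ge0$. Since $av(2-3v)\le\frac18$ and $b\le\frac98$,
\[ M-M|_{b=0}\ge bv\big(v+2(1-v)(\tfrac34-\tfrac98v)\big)\ge0. \]
Finally, $M|_{b=0}$ is concave in $a$. It equals $v$ at $a=0$ and $v(2-3v)^2\big(\frac58-\frac9{32}v(1-v)\big)$ at $a=\frac38$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop} for $L_*\le L\le5/2$]
Let $\gamma$ be the restriction of $\gamma_\beta$ to $[0,\tau)$, so that $\gamma\le5/8$. Put
\[ \bar a(L):=\tfrac16(L-1)_+^2,\qquad U(L):=\min\big\{\cP_\gamma(L,b,a):\ 0\le b\le\tfrac52,\ 0\le a\le\bar a(L)\big\}. \]
The function $U$ is continuous and $U(L_*)\le F(\beta)$. It suffices to show that its upper right Dini derivative $D^+U$ is nonpositive for $L_*\le L<\min(\frac52,\beta,\beta^2)$.

Fix such an $L$ and a minimizer $(b,a)$. Write $\eta:=\frac16(L-1)_+$ and
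\[ S:=\beta^2Ev,\qquad P:=\beta^2Ev^2,\qquad Q:=\beta^2Ev^3,\qquad B:=\beta^2E\phi''. \]
By \eqref{eq:pert}, $\partial_b\cP_\gamma=(S-L)/2\beta^2$ and $\partial_a\cP_\gamma=(1-P)/4\beta^2$. Hence $S\ge L$ if $b<\frac52$, and $S\le L$ if $b>0$. Likewise, $P\ge1$ if $a>0$, and $a=\bar a(L)$ if $P>1$.

We now increase $L$ by $\epsilon$ and keep $b$ fixed. We let $a$ follow $\bar a$ if $P>1$, and keep it fixed otherwise. Uniformly in $x$, we have $\Phi(\tau-\epsilon,\cdot)=\phi+\frac\epsilon2(\phi''+\gamma(\tau-)m^2)+o(\epsilon)$. Applying \eqref{eq:pert} at time $\tau-\epsilon$ gives
\[ 2\beta^2D^+U(L)\le L-b-B+\gamma(\tau-)(S-L)-\eta(P-1)_+. \]
This is negative if $b=\frac52$. Otherwise $S\ge L$, with equality if $b>0$, and it suffices to prove
\be\label{eq:goal} S-B\le b+\eta(P-1)_+. \ee
Put $\kappa:=a(2P-3Q)$ and $Y:=bP+\kappa$, so that $\beta^2E[vD]=S+Y$. By Cauchy-Schwarz,
\be\label{eq:CS} S-B\le\frac{SY}{S+Y}\le Y,\qquad Q\ge\frac{P^2}S. \ee

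\emph{Case 1: $\kappa\le0$.} If $b=0$ or $P\le1$, then $Y\le b$ and we are done. Otherwise $S=L$, $1<P\le L$ and $a=\bar a$. We insert $b=(Y-\kappa)/P$ and maximize over $Y>-L$ to obtain
\[ S-B-b\le\frac LP(\sqrt P-1)^2+\frac\kappa P\le\frac{L(P-1)^2}{4P}-\bar a\Big(\frac{3P}L-2\Big)_+. \]
For $P\le2L/3$, the right side is at most $\frac14(L-\frac32)(P-1)\le\eta(P-1)$, because $L\le\frac52$. On $[\max(1,2L/3),L]$ it is convex in $P$, and at $P=L$ it equals $\frac1{12}(L-1)^2\le\eta(L-1)$. This proves \eqref{eq:goal}.

\emph{Case 2: $\kappa>0$.} Then $a>0$, so $L>1$, and \eqref{eq:CS} gives $1\le P<2S/3$. We claim that $b\ge\frac12(L-1)^2$.

If $0<b<\frac12(L-1)^2$, then $S=L\in(\frac32,\frac52]$ and $\tau\ge L(L-1)$. Lemma \ref{lem:moment} with $\ell=L$ then contradicts $\kappa>0$. If $b=0$, then $S/\beta^2=Ev\le P/S<\frac23$. Hence $\tau\ge\beta^2-S>S/2>\frac34$ and $Ev\ge S/(\tau+S)$, and Lemma \ref{lem:moment} with $\ell=\frac32$ gives the same contradiction.

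The claim implies $b\ge3a$, $b\ge L-\frac32$ and $S=L$. By \eqref{eq:CS},
\[ Y\le bP\Big(\frac53-\frac PL\Big)\le\frac{2Lb}3,\qquad S-B\le\frac{Lb}{3/2+b}\le b.\qedhere \]
\end{proof}

\subsection{A linear bound on the distribution of the cavity field}
At low temperature, the density of the local fields is predicted to grow linearly near zero \cite{TAP,SD}. We need an upper bound of this type with explicit constants. Fix an inverse temperature $\beta_0$, and let $\Phi$ and $X$ correspond to $\tau=\tau_*(\beta_0)$, $\gamma=\gamma_{\beta_0}$ and $\phi=\log2\cosh$. Write
\[ \av g:=\beta_0^2E\,g(|X_\tau|),\qquad s:=\sech^2x,\qquad L_0:=\av s=\beta_0^2-\tau,\qquad P_0:=\av{s^2}\le1. \]

\begin{lemma}\label{lem:gap}
Assume $\tau\ge15/4$. For every bounded, continuous, nondecreasing $\psi\ge0$,
\be\label{eq:gap} \av{\psi s}\le\int_0^\infty(c_0+\alpha x)\,\psi s\,dx, \ee
with the following constants.
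\begin{enumerate}
\item[(i)] If $\zeta_{\beta_0}$ is a point mass, then $\alpha=\frac13$ and $c_0=L_0-0.231$. Moreover, $P_0\ge\frac23L_0-\frac1{18}$ and $L_0\le\frac{19}{12}$.
\item[(ii)] Otherwise, $\alpha=1$ and $c_0=L_0-0.346$. Moreover, $P_0=1$ and $1\le L_0\le\frac{15}8$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $t_0:=\beta_0^2\min\operatorname{supp}\zeta_{\beta_0}$ and $q_0:=t_0/\beta_0^2$. Then $X_{t_0}$ has the law of $h+\sqrt{t_0}Z$. Let $\nu$ be $\beta_0^2$ times the density of $|X_{t_0}|$. Differentiating the Gaussian density and using \eqref{eq:k}, we see that
\be\label{eq:nu} \nu'\le\frac1{\sqrt{2\pi e}\,q_0}<\frac1{4q_0},\qquad\text{and}\qquad\nu'\le0\ \text{ if }h^2\le t_0. \ee

(i) Here $t_0=\tau$. If $h^2>\tau$, then \eqref{eq:stat} and \eqref{eq:gauss} give $1-q_0\le2(2\pi e\tau)^{-1/2}<\frac14$. So $\nu'\le\frac13$ in any case. The function $\nu-L_0-\frac13(x-\log2)$ is nonincreasing and has mean zero under the probability measure $s\,dx$ on $[0,\infty)$. Chebyshev's association inequality gives \eqref{eq:gap} with $c_0=L_0-\frac13\log2$, which is below the stated constant. The choice $\psi=\tanh^2$ yields $L_0-P_0\le\frac13L_0+\frac1{18}$, and the remaining claims follow.

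(ii) \emph{Step 1: $\nu'\le1$.} By \eqref{eq:nu}, it suffices to exclude that $h^2>t_0$ and $q_0\le\frac14$. By (R2), the identity in \eqref{eq:stat} holds on all of $[t_0,\tau]$. Differentiating it gives
\be\label{eq:marg} \beta_0^2E\,\Phi_{xx}(t,X_t)^2=1\qquad\text{for }t\in[t_0,\tau]. \ee
In particular $P_0=1$ and $1\le L_0\le\beta_0$, so that $\lambda:=\beta_0^2/\tau\in[1+1/\tau,2]$.

Let $G_u(x):=E\tanh(x+\sqrt uZ)$. On $x\ge0$, the function $\Phi_x$ is a supersolution of the backward heat equation and vanishes at $x=0$. Hence $\Phi_x(t_0,\cdot)\ge G_{\tau-t_0}$ there. If $h^2>t_0$, then \eqref{eq:stat}, monotonicity in $h$ and Bessel's inequality give
\[ q_0\ge E\,G_{\tau-t_0}\big(\sqrt{t_0}(1+Z)\big)^2\ge G_\tau(\sqrt{t_0})^2+t_0\,G_\tau'(\sqrt{t_0})^2. \]
We have $G_\tau'(x)\ge G_\tau'(0)e^{-x^2/2\tau}$, and $G_\tau'(0)^2\ge\frac2{\pi\tau}e^{-\pi^2/12\tau}$ by Jensen's inequality. The right side above is thus at least $\frac{2t_0}{\pi\tau}e^{-\pi^2/12\tau}(2-\frac{4t_0}{3\tau})$. If also $q_0\le\frac14$, we obtain, with $u:=1/\tau\in[0,\frac4{15}]$,
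\[ 1\ge\frac2\pi\lambda\Big(2-\frac\lambda3\Big)e^{-\pi^2u/12}\ge\frac2{3\pi}(1+u)(5-u)e^{-\pi^2u/12}. \]
The last function is log-concave and exceeds $1.02$ at both endpoints, a contradiction.

\emph{Step 2: a monotone quantity.} Write $m=\Phi_x(t,x)$ and $w=\Phi_{xx}(t,x)$. We use the standard bounds that $w$ is comparable to $\sech^2x$ and that $\partial_x^jw/w$ is bounded for each $j$ \cite[Lemma 3.1]{Lop2}. For fixed $t$, the process $w-\gamma(t)(1-m^2)$ along $X$ has drift $(\gamma(t)-\gamma(t'))w^2\le0$ at times $t'\ge t$, and it is nonnegative at time $\tau$. This holds for any starting point at time $t$, so
\be\label{eq:w} w\ge\gamma(t)(1-m^2). \ee

By approximation, let $\psi$ be a smooth function of $\tanh^2x$. Put $\bar\psi:=\int_0^\infty\psi s\,dx$, and let $f$ be the odd solution of
\[ \partial_tf+\tfrac12f_{xx}+\gamma mf_x=0,\qquad f(\tau,x)=\int_0^x(\bar\psi-\psi)s. \]
It vanishes at infinity. The ratio $\rho:=f_x/w$ solves $\partial_t\rho+\frac12\rho_{xx}+(\gamma m+w_x/w)\rho_x=0$ with $\rho(\tau,\cdot)=\bar\psi-\psi$. The drift in this equation is odd, bounded and Lipschitz, so the modulus of the associated diffusion is stochastically increasing in its starting point. Hence $\rho$ is bounded and nonincreasing in $x\ge0$. The same is true of its average $V:=f/m$. Moreover, $\rho\le V(t,0)$, and $V\ge0$ decays exponentially. It\^o's formula gives $\frac d{dt}Ef_x(t,X_t)=-\gamma E[w^2\rho]$. By \eqref{eq:marg} and Step 1,
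\be\label{eq:ito}\begin{split}
\av{\psi s}-\bar\psi L_0=-\av{f_x(\tau,\cdot)}&=\int_0^\infty f(t_0,x)\nu'(x)\,dx+\beta_0^2\int_{t_0}^\tau\gamma\,E[w^2\rho]\,dt\\
&\le\int_0^\infty f(t_0,x)\,dx+\int_{t_0}^\tau\gamma(t)V(t,0)\,dt.
\end{split}\ee

Consider $\Xi(t):=\frac12\int_0^\infty(V+f)\,dx$. We have $\partial_tV+\frac12V_{xx}+(\gamma m+w/m)V_x=0$ and $V_x(t,0)=0$. Integration by parts therefore yields
\begin{align*}
\frac d{dt}\int_0^\infty V\,dx&=\int_0^\infty\Big(\gamma m+\frac wm\Big)|V_x|\,dx,\\
\frac d{dt}\int_0^\infty f\,dx&=\frac{f_x(t,0)}2+\gamma\int_0^\infty wmV\,dx=\int_0^\infty\frac{w(t,0)+\gamma m^2}2\,|V_x|\,dx.
\end{align*}
By \eqref{eq:w} and $2/m+m^2\ge3$,
\[ \Xi'(t)\ge\frac{\gamma(t)}4\int_0^\infty\Big(\frac2m+1+m^2\Big)|V_x|\,dx\ge\gamma(t)V(t,0). \]
Since $V\ge f$, the right side of \eqref{eq:ito} is at most
\[ \Xi(\tau)=\int_0^\infty f(\tau,x)\,\frac{1+\coth x}2\,dx=\int_0^\infty\frac{x+\log\sinh x}2\,\psi s\,dx, \]
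where we used $\int_0^\infty(x+\log\sinh x)s\,dx=0$. Now \eqref{eq:gap} follows from $\log\sinh x\le x-\log2$. For $\psi=\tanh^2$, we have $\bar\psi=\frac13$ and $\Xi(\tau)=\frac14$. This gives $\frac23L_0-1\le\frac14$.
\end{proof}

\subsection{The range $L>5/2$}
We first bring $g:=\phi_{b,a}-\log2\cosh$ into a form to which Lemma \ref{lem:gap} applies. Let $b>0$, $r\in(0,1)$ and $a:=b/r$. Set
\[ \mu:=\sqrt{1-r},\qquad z:=\frac{a\mu^2}4,\qquad c_*:=\frac{27z^2}{27z+8}\le z,\qquad\Delta(m):=m\Big(1-\frac vr\Big), \]
and, for $j=0,1$,
\[ A_j:=\frac12\int_\mu^1\Delta^2y^j\,dm,\qquad A_2:=\frac16\int_\mu^1\Delta^3\,dm,\qquad J_j:=\int_\mu^1(r-v)y^j\,dm. \]

\begin{lemma}\label{lem:maj}
For $x\ge0$, we have $g\le br/4$ and
\[ g\le\frac b2s-\frac a4s^2+\min\Big\{\frac a4(1-r)^2s^2,\ c_*s(s-r)_+\Big\}+K. \]
Here $K/s$ is nonnegative, bounded, continuous and nondecreasing, and
\[ \int_0^\infty(c_0+\alpha x)K\,dx=b^2(c_0A_0+\alpha A_1)+\alpha b^3A_2. \]
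\end{lemma}
\begin{proof}
Let $n:=\tanh x$ and $\mathcal D(m):=\log2\cosh x-xm-I(m)\ge0$. Then
\[ g=\max_m\Big\{\frac a4\big(r^2-(v-r)^2\big)-\mathcal D(m)\Big\}\le\frac{br}4, \]
and the maximum is attained between $n$ and $\mu$. Let $g_1:=g-\frac b2s+\frac a4s^2$ be the gain over the choice $m=n$.

Suppose $n\ge\mu$. The derivative in $m$ of the function being maximized is $x-y-b\Delta$. So
\[ g_1\le K(x):=\int_\mu^1(y+b\Delta-x)_+\mathbf 1_{\{y\le x\}}\,dm=\int_0^\infty\big(b\tilde\Delta(x-u)-u\big)_+\sech^2(x-u)\,du, \]
where $\tilde\Delta(y):=\Delta(\tanh y)$ for $y\ge\artanh\mu$ and $\tilde\Delta:=0$ otherwise. Both $\tilde\Delta(x-u)\le1$ and $\sech^2(x-u)/\sech^2x\le e^{2u}$ are nondecreasing in $x$. This gives the properties of $K/s$, and the integral follows from Fubini's theorem.

Suppose $n<\mu$. Then $g_1\le\frac a4(s-r)^2\le\frac a4(1-r)^2s^2$. For the other bound, put $\Lambda:=\frac a4(\mu+n)^2$. On $[n,\mu]$ we have $\mathcal D(m)\ge(m-n)^2/2s$ and $\frac a4(v-r)^2\ge\Lambda(\mu-m)^2$. Minimizing the sum of these quadratics gives $g_1\le\frac a4(s-r)^2\frac{2\Lambda s}{1+2\Lambda s}$. Equivalently,
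\[ \frac{g_1}{s(s-r)}\le\Big(\frac8{a^2(\mu-n)(\mu+n)^3}+\frac{4s}{a(s-r)}\Big)^{-1}\le\Big(\frac8{27z^2}+\frac1z\Big)^{-1}=c_*, \]
where we used $(\mu-n)(\mu+n)^3\le\frac{27}{16}\mu^4$ and $s-r\le\mu^2s$.
\end{proof}

The integrals $A_j$ and $J_j$ are elementary. Rounded upwards, the values we need are
\be\label{eq:table}
\begin{array}{c|ccccc}
r&A_0&A_1&A_2&J_0&J_1\\\hline
1/2&0.0390&0.0760&0.0094&0.0691&0.1178\\
2/5&0.0316&0.0652&0.0077&0.0432&0.0794\\
1/3&0.0266&0.0573&0.0065&0.0296&0.0574
\end{array}
\ee
For general $r$, put $y_r:=\frac12\log\frac4r$. We substitute $v$ for $m$ and use $y\le\frac12\log\frac4v$. If $c_0+\alpha y\ge0$ on $[\mu,1)$, this gives
\be\label{eq:crude}\begin{gathered}
c_0A_0+\alpha A_1\le\frac r{12}\Big(c_0+\alpha\big(y_r+\tfrac{11}{12}\big)\Big),\qquad A_2\le\frac r{48},\\
c_0J_0+\alpha J_1\le\frac{r^2}{4\mu}\Big(c_0+\alpha\big(y_r+\tfrac34\big)\Big).
\end{gathered}\ee

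\begin{proof}[Proof of Proposition \ref{prop} for $\max(L_*,5/2)<L\le\beta$]
Here $\tau=\beta^2-L\ge L(L-1)\ge15/4$. We compare with the Parisi solution at a higher temperature. By uniqueness, $\zeta_\beta$ is weakly continuous in $\beta$. By (R2), its quantile function equals $\max\operatorname{supp}\zeta_\beta$ on $(\frac58,1)$, so $\tau_*$ is continuous. Since $\tau_*(\beta_0)\le\beta_0^2$ and $\tau<\tau_*(\beta)$, there is $\beta_0<\beta$ with $\tau_*(\beta_0)=\tau$. We take $\gamma=\gamma_{\beta_0}$ on $[0,\tau)$ and use the notation of Lemma \ref{lem:gap}. Set
\[ p:=\frac{\beta_0}\beta,\qquad\delta:=L-L_0=\beta^2-\beta_0^2,\qquad\omega:=1-p^2,\qquad d:=\delta-\frac{\omega L}2. \]
Because $L\le\beta$, we have
\be\label{eq:omega} \omega\le\frac\delta{L^2},\qquad\omega\le\frac d{L(L-1/2)},\qquad\frac45\delta\le d\le\delta. \ee

Let $\cE:=\beta_0^2(\cP_\gamma(L,b,a)-F(\beta))$ and $T:=\frac12\int_0^\tau t\gamma\,dt$. Also let $\Gamma:=\beta_0^2(\Phi^{\phi_{b,a}}-\Phi^{\phi_{0,0}})(0,h)$. By (R1),
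\begin{align*}
F(\beta)&\ge F(\beta_0)+(\beta-\beta_0)F'(\beta_0)\\
&=\Phi^{\phi_{0,0}}(0,h)+\frac1{\beta_0^2}\Big(\frac{L_0^2}4-T+\Big(\frac1p-1\Big)\Big(2T+L_0\tau+\frac{L_0^2}2\Big)\Big).
\end{align*}
Therefore
\[ \cE\le\Gamma+\Big(3-p^2-\frac2p\Big)T+\frac{p^2}4(L^2-2bL+a)-\frac{L_0^2}4-\Big(\frac1p-1\Big)\Big(L_0\tau+\frac{L_0^2}2\Big). \]
The coefficient of $T$ is nonpositive. Since $(1-p^2)\tau=p^2L-L_0$, we have $(\frac1p-1)\tau\ge(p^2L-L_0)/2p$. Hence $\cE\le\Gamma+\frac14(pL-L_0)^2+\frac{p^2}4(a-2bL)$. As $0\le pL-L_0\le d$, we arrive at
\be\label{eq:E} \cE\le\frac{d^2}4-\frac{bd}2+\frac\omega4(bL-a)+\mathcal W,\qquad\mathcal W:=\Gamma-\frac{bL_0}2+\frac a4. \ee
It remains to choose $b$ and $r=b/a$ so that the right side is nonpositive.

For $c\ge c_*$, Lemma \ref{lem:maj} gives $g\le\tilde g:=\frac b2s-\frac a4s^2+cs(s-r)_++K$. Lemma \ref{lem:gap} with $\psi=K/s+c(r-s)_+$ shows that
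\be\label{eq:gt}\begin{split}
\av{\tilde g}-\frac{bL_0}2+\frac a4\le\ &\frac a4(1-P_0)+c\big(P_0-rL_0+c_0J_0+\alpha J_1\big)\\
&+b^2(c_0A_0+\alpha A_1)+\alpha b^3A_2.
\end{split}\ee

\emph{Case 1: $\zeta_{\beta_0}$ is not a point mass.} Then $\delta\ge\frac58$ and $d\ge\frac12$. Put $b:=d/0.93>\frac12$, and choose
\[ r=\tfrac12\ \ (b\le2),\qquad r=\tfrac25\ \ (2<b\le4),\qquad r=\tfrac13\ \ (4<b\le6),\qquad r=\tfrac2b\ \ (b>6). \]
Take $c=c_*$ for $b\le6$ and $c=z$ for $b>6$. With these choices, $\tilde g\ge0$. This is clear for $s\le r$. For $s>r$, the function $\tilde g/s$ is affine in $s$, so it suffices that $c(1-r)\ge\frac a4(1-2r)$, which holds in all four ranges.

Since $g\le br/4\le\frac12$, convexity of $(e^u-1)/u$ on $[0,\frac5{16}]$ gives $\frac85(e^{5g/8}-1)\le(1+0.087\,br)\,g_+$. Thus $\Gamma\le(1+0.087\,br)\av{\tilde g}$, by \eqref{eq:pert} with $\theta=\frac58$. With \eqref{eq:gt} and $P_0=\alpha=1$, we get $\mathcal W\le b^2R$, where
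\[ R:=(1+0.087\,br)\Big(c_0A_0+A_1+bA_2+\frac c{b^2}\big(1-rL_0+c_0J_0+J_1\big)\Big)+0.087\Big(\frac{rL_0}2-\frac14\Big). \]
Next,
\[ \frac{L-1/r}{L(L-1/2)}\le\big(\sqrt{1/r}+\sqrt{1/r-1/2}\,\big)^{-2}, \]
which is below $0.144$ for $r\le\frac12$ and below $0.092$ for $r\le\frac13$. Inserting this and \eqref{eq:omega} into \eqref{eq:E}, we find
\be\label{eq:thr} \cE\le b^2(R-0.215)\ \text{ if }r\le\tfrac12,\qquad\cE\le b^2(R-0.227)\ \text{ if }r\le\tfrac13. \ee

In each of the first three ranges, $R$ is affine in $L_0\in[1,\frac{15}8]$. It is also convex in $b$, because $c_*/b^2$ is a positive multiple of $1/(b+b_0)$ with $0<b_0<2$. So it suffices to evaluate $R$ at the corners. Using \eqref{eq:table} and rounding upwards, the values at the two endpoints of each range are
\[ \begin{array}{cc|cc}
r&b&L_0=1&L_0=15/8\\\hline
1/2&[1/2,2]&0.210,\ 0.188&0.206,\ 0.212\\
2/5&[2,4]&0.206,\ 0.192&0.206,\ 0.211\\
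1/3&[4,6]&0.196,\ 0.193&0.202,\ 0.209
\end{array} \]
They are all below $0.215$.

For $b>6$ we have $r<\frac13$, and \eqref{eq:crude} gives $c_0J_0+J_1\le0.36\,r$. Moreover, $ry_r\le0.743\,r+\frac16$ by concavity. Using \eqref{eq:crude} once more,
\[ R\le1.174\Big(\frac{r(L_0+1.32)}{12}+\frac1{18}+\frac{(1-r)(1-(L_0-0.36)r)}8\Big)+0.087\Big(\frac{rL_0}2-\frac14\Big). \]
This bound is affine in $L_0$ and convex in $r$. It is below $0.191$ at $r=0$. At $r=\frac13$, it is below $0.211$ for $L_0=1$ and below $0.224$ for $L_0=\frac{15}8$. By \eqref{eq:thr}, $\cE<0$ in all four ranges.

\emph{Case 2: $\zeta_{\beta_0}$ is a point mass.} Now $\gamma=0$ on $[0,\tau)$, so $\Gamma=\av g$. First take $b=L$ and $r=3/(2L)$. Then $y>\log2$ on $[\mu,1)$, so \eqref{eq:crude} applies. The first term of the minimum in Lemma \ref{lem:maj}, together with Lemma \ref{lem:gap}(i), gives
\[ \mathcal W\le\frac{L^2}6-\Big(\frac L2-\frac38\Big)\Big(\frac{2L_0}3-\frac1{18}\Big)+\frac L8\Big(L_0+0.075+\frac{y_r}3\Big)+\frac{L^2}{96}. \]
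By concavity, $y_r\le0.449+L/5$. By \eqref{eq:omega}, $0\le L-d\le L_0+\delta/2L$ and $\frac\omega4(bL-a)\le\delta/12$. So \eqref{eq:E} yields
\[ \cE\le\frac14\Big(L_0+\frac{L-L_0}{2L}\Big)^2-0.0645\,L^2+0.1393\,L-\frac1{48}-\frac{L_0(5L-4)}{24}. \]
For $L\ge\frac52$ and $0\le L_0\le\frac{19}{12}$, the right side is decreasing in $L$ and convex in $L_0$. At $(L,L_0)=(\frac52,0)$, $(\frac52,0.9)$ and $(3,\frac{19}{12})$ it is below $-0.01$, $-0.02$ and $-0.08$. Hence $\cE<0$ if $L_0\le0.9$ or $L\ge3$.

Finally, suppose that $L<3$ and $0.9<L_0\le\frac{19}{12}$, so that $\frac52-L_0\le\delta\le2.1$. Take $b=2$, $r=\frac12$ and $c=c_*=\frac{27}{86}$. Then \eqref{eq:gt}, \eqref{eq:table} and $P_0\ge\frac23L_0-\frac1{18}$ give $\mathcal W\le1.136-0.436\,L_0$. By \eqref{eq:omega}, $\frac\omega4(bL-a)\le\delta/18$ and $\frac14d^2-d\le0.16\,\delta^2-0.8\,\delta$. Thus
\[ \cE\le0.16\,\delta^2-0.744\,\delta+1.136-0.436\,L_0. \]
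The right side decreases in $\delta\le2.1$, so we may put $\delta=\frac52-L_0$. The resulting function of $L_0$ is convex. It is below $-0.03$ at $L_0=0.9$ and below $-0.1$ at $L_0=\frac{19}{12}$. Hence $\cE<0$, which completes the proof of Proposition \ref{prop} and of Theorem \ref{thm:main}.
\end{proof}

\end{document}
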